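\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\rad}{\mathsf{Rad}}
\newcommand{\invrad}{\rad_\cK^{-1}}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{lemma*}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof for ERMs in SCO]{A short proof of the sample complexity of ERMs\\
in stochastic convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In stochastic convex optimization, a point that fits the sample optimally can still be a
poor solution. This leads to a basic question:
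\begin{quote}
{\em how large must the sample be before no empirical risk minimizer (ERM) overfits?}
\end{quote}
For Lipschitz losses on the Euclidean unit ball in dimension $d$, and accuracy $\eps$,
Carmon, Livni and Yehudayoff proved that
$O(\frac{d}{\eps}\ln\frac{1}{\eps}+\frac{1}{\eps^2})$ examples are enough.
We give a short proof of their theorem from the inequalities of Markov and Jensen.
It needs no nets, no Bernstein inequality and no subgradient calculus.
It also removes the logarithm, so the bound matches Feldman's lower bound
up to a constant factor.

Together with the textbook Rademacher bound, the same argument proves their theorem
for general norms, again without the logarithm of $\frac{1}{\eps}$.
\end{abstract}

\maketitle

\section{Introduction}

In stochastic convex optimization (SCO), a learner wants to minimize the expectation of a
random convex function, and sees only $n$ independent draws of that function.
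The obvious strategy is empirical risk minimization: return a minimizer of the average
of the draws.

Shalev-Shwartz, Shamir, Srebro and Sridharan~\cite{SSSS} found that this strategy can be
wasteful. For Lipschitz losses on the Euclidean unit ball of $\R^d$, suitable algorithms
reach accuracy $\eps$ with $O(\frac{1}{\eps^2})$ examples, while an ERM may need a sample
that grows with $d$. Feldman~\cite{Feldman} strengthened the lower bound for ERMs to
$\Omega(\frac{d}{\eps}+\frac{1}{\eps^2})$. He also showed that uniform convergence takes
$\Omega(\frac{d}{\eps^2})$ examples, and asked where the truth for ERMs lies.

Carmon, Livni and Yehudayoff~\cite{CLY} answered with the upper bound
\[ O\Big(\frac{d}{\eps}\ln\frac{1}{\eps}+\frac{1}{\eps^2}\Big). \]
Later work gave lower bounds for gradient descent~\cite{Livni} and for the best
ERM~\cite{BL}. The upper bound is sometimes quoted from~\cite{CLY} with the logarithm
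omitted (see e.g.~\cite{CZMB}). We know of no earlier proof of that stronger form,
and of no proof of the original form other than the one in~\cite{CLY}.

\subsection{Our contribution}
We give a simpler proof of both theorems of~\cite{CLY}, with the same or better constants.
In the Euclidean case it shows that the worst-case sample complexity of ERMs is
\[ \Theta\Big(\frac{d}{\eps}+\frac{1}{\eps^2}\Big). \]
We keep the starting point of~\cite{CLY}, which is to split each loss into a tangent at the
optimum and a non-negative remainder. The main new step is the treatment of the remainder:
a single integral, over points and thresholds, controls it at all points at once.
Section~\ref{sec:on} compares the two proofs and names the ideas that we borrow.

\section{Formal Setup and Main Result}

The model is that of~\cite{CLY}. Let $\cK$ be the unit ball of a norm $\|\cdot\|$ on $\R^d$,
and let $\cD$ be a distribution on a finite set $Z$. We discard the points of probability zero.
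Each $z\in Z$ comes with a convex loss $f_z:\R^d\to\R$ that is $L$-Lipschitz in this norm.
(A loss given only on $\cK$ extends to $\R^d$ as
$x \mapsto \min_{y\in\cK}\{f_z(y)+L\|x-y\|\}$.)
For a sample $S=(z_1,\ldots,z_n)\sim\cD^n$, the population and empirical risks are
\[ F=\E_{z\sim\cD}[f_z] \qquad\text{and}\qquad \hat F=\frac1n\sum_{j=1}^n f_{z_j}. \]
We use the same convention for other families indexed by $z$. Thus $a_z,g_z,h_z$ have
population means $A,G,H$ and sample means $\hat A,\hat G,\hat H$.
Throughout, $x^\star$ is an arbitrary fixed minimizer of $F$ in $\cK$.

The main theorem concerns the Euclidean unit ball $\cB$.

\begin{theorem}\label{thm:main}
Let the losses be convex and $1$-Lipschitz in $\|\cdot\|_2$. Let $0<\eps<1$ and
\[ n\ \geq\ \frac{d}{\eps}+\frac{32}{\eps^2}. \]
With probability at least $\frac34$, every $x\in\cB$ with
$\hat F(x)\le\hat F(x^\star)+\eps$ satisfies $F(x)\le F(x^\star)+40\eps$.
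\end{theorem}

This contains \cite[Theorem 1]{CLY}, which has the same conclusion for
$n\ge\frac{3d}{\eps}\ln\frac{40}{\eps}+\frac{40}{\eps^2}$.

\subsection{General norms}
Let $\|g\|_\star=\sup_{x\in\cK}\ip{g}{x}$ be the dual norm. With $\sigma_1,\ldots,\sigma_n$
independent uniform signs, put
\[ \rad(\cK,n)=\sup_{\|v_1\|_\star,\ldots,\|v_n\|_\star\le1}
\E_\sigma\Big\|\frac1n\sum_{j=1}^n\sigma_jv_j\Big\|_\star , \]
and let $\invrad(\eps)$ be the least $n$ with $\rad(\cK,n)<\eps$.
As noted in~\cite{CLY}, $\rad(\cK,n)$ is non-increasing in~$n$: write an average of $n+1$
vectors as the mean of its leave-one-out averages and use the triangle inequality.

\begin{theorem}\label{thm:general}
Let the losses be convex and $L$-Lipschitz in $\|\cdot\|$, with $|f_z|\le c$ on $\cK$.
Let $0<\eps,\delta<1$ and
\[ n\ \geq\ \frac{cd}{\eps}\ln\Big(3+\frac{6L}{c}\Big)
+\invrad\Big(\frac{\eps}{2L}\Big)+\frac{8c^2}{\eps^2}\ln\frac{2}{\delta}. \]
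With probability at least $1-\delta$, every $x\in\cK$ with
$\hat F(x)\le\hat F(x^\star)+\eps$ satisfies $F(x)\le F(x^\star)+40\eps$.
\end{theorem}

This contains \cite[Theorem 2]{CLY}, where the first term is
$\frac{12cd}{\eps}\ln\frac{3L}{\eps}$, the second is the same, and the third has
$\ln\frac4\delta$. Indeed, $F-F(x^\star)\le2\min\{c,L\}$ on $\cK$, so the conclusion is
automatic unless
\begin{equation}\label{eq:range}
\eps<\tfrac{1}{20}\min\{c,L\},
\end{equation}
and in this range $3+\frac{6L}{c}<\frac{3L}{\eps}$.

\section{On the proof}\label{sec:on}

Subtracting the constant $f_z(x^\star)$ from $f_z$ does not affect the conclusions.
So from now on
\[ f_z(x^\star)=0\quad\text{for all } z , \]
and the bound in Theorem~\ref{thm:general} becomes $|f_z|\le2c$.
We will show that $F-6\hat F\le 34\eps$ everywhere on $\cK$, with the stated probability.
This implies both theorems.

Suppose that we have functions $a_z\le f_z$ whose mean $A$ is non-negative on $\cK$.
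The tangents at $x^\star$ are such functions. Put $h_z=f_z-a_z\ge0$.
Since $A\le 6A$, on all of $\cK$ we have
\begin{equation}\label{eq:split}
F-6\hat F\ \le\ (H-6\hat H)+6(A-\hat A).
\end{equation}
For tangents, the second term is the sampling error of an affine function, which is easy
to bound.

The first term is bounded in Lemma~\ref{lem:key}, and convexity of the losses plays no
role there. The number $H(x)$ is the integral of $\Pr[h_z(x)>s]$ over the thresholds $s$.
To compare $h_z(x)$ with $s$ up to a constant factor, it is enough to know $x$ to within
distance about $s$. A neighborhood of that size takes up about an $s^d$ fraction of $\cK$,
so threshold $s$ costs $d\ln\frac1s$. The total cost is
\[ \int_0^1 d\ln\frac1s\;\mathrm{d}s=d . \]
An $\eps$-net instead pays $d\ln\frac1\eps$ at every threshold.

For comparison, the proof in~\cite{CLY} obtains the tangents from the subgradient sum theorem.
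It then shows in two claims that an overfitting point has a large population remainder and
a small empirical remainder. It bounds the probability of this at one point with the
Bhatia--Davis and Bernstein inequalities, and finishes with a covering estimate, a rounding
step and a union bound over a net. The claims and the net argument are repeated for general
norms. Here the tangents come from differentiation and a limit, \eqref{eq:split} replaces the
claims, and Lemma~\ref{lem:key} replaces the concentration and net arguments for all norms.

The splitting, the truncation in Section~\ref{sec:general}, and the ways of bounding
$A-\hat A$ are due to~\cite{CLY}. Lemma~\ref{lem:key} is an inequality of a familiar kind,
often called an optimistic rate~\cite{SST}, and its proof combines three known devices.
Averaging an exponential moment over the parameter is the PAC-Bayes
method~\cite{McAllester,Catoni}, which is used with margins in~\cite{LST}.
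Measuring a shrunken copy of the domain comes from Blum and Kalai's analysis of universal
portfolios~\cite{BK}. Bounding a sample mean from below by counting the values above a
threshold is the idea of Mendelson's small-ball method~\cite{Mendelson}.
What we add is to shrink in proportion to the threshold and integrate.

\section{Preliminaries}

The two lemmas of this section hold for every norm.

\subsection{First-order optimality}
The first lemma is the stochastic first-order condition of~\cite{CLY}. For differentiable
losses it holds with $g_z=\nabla f_z(x^\star)$, and we deduce the general case by smoothing.

\begin{lemma}\label{lem:tangent}
There are vectors $g_z$ with $\|g_z\|_\star\le L$ such that for all $z\in Z$ and $x\in\cK$,
\[ \ip{g_z}{x-x^\star}\le f_z(x)\qquad\text{and}\qquad\ip{G}{x-x^\star}\ge0 . \]
\end{lemma}

\begin{proof}
Convolve $f_z$ with a smooth probability density supported in $\frac1k\cK$. The result $f_z^k$
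is smooth, convex, $L$-Lipschitz and within $\frac Lk$ of $f_z$.
Let $x_k$ minimize $F^k$ in $\cK$, and let $a_z^k$ be the affine function tangent to $f_z^k$
at $x_k$. Then $a^k_z\le f^k_z$. The mean $A^k$ is tangent to $F^k$ at its minimizer in the
convex set $\cK$, so $A^k\ge F^k(x_k)\ge-\frac Lk$ on $\cK$.

The slope of $a_z^k$ has dual norm at most $L$, and $|a_z^k(x_k)|\le3L$.
Along a subsequence of $k\to\infty$, these functions therefore converge to affine functions
$a_z\le f_z$ with $A\ge0$ on $\cK$. The numbers $a_z(x^\star)$ are at most $f_z(x^\star)=0$
and have non-negative mean, so they all vanish. Take $g_z$ to be the slope of $a_z$.
\end{proof}

\subsection{Non-negative losses}

\begin{lemma}\label{lem:key}
Let $h_z:\cK\to[0,b]$ be $M$-Lipschitz for each $z\in Z$, and let $0<\delta<1$.
With probability at least $1-\delta$, for all $x\in\cK$,
\[ H(x)-6\hat H(x)\ \le\ \frac{3b}{n}
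\Big(d+d\ln\Big(1+\frac{4M}{b}\Big)+\ln\frac1\delta\Big). \]
\end{lemma}

\begin{proof}
After dividing $h_z$ and $M$ by $b$, we may assume that $b=1$.
Let $p(y,s)=\Pr_{z\sim\cD}[h_z(y)>s]$, and let $\hat p(y,s)$ be the fraction of indices $j$
with $h_{z_j}(y)>s$. With $\mu$ the uniform probability measure on $\cK$, define
\[ W=\int_0^1\!\!\int_\cK
\exp\Big(\frac n2\,p(y,s)-n\,\hat p(y,s)\Big)\,\mathrm{d}\mu(y)\,\mathrm{d}s . \]
For fixed $y$ and $s$, independence gives
$\E[e^{-n\hat p}]=(1-(1-\frac1e)p)^n\le e^{-np/2}$.
Hence $\E[W]\le1$, and by Markov's inequality $W\le\frac1\delta$ with probability at least
$1-\delta$.

Fix such a sample and any $x\in\cK$. For $0<s<1$, put $t=\frac{s}{1+4M}$.
The set $(1-t)x+t\cK$ lies in $\cK$ and has measure $t^d$.
Every $y$ in this set has $\|y-x\|\le2t$, so $|h_z(y)-h_z(x)|\le\frac s2$ for all $z$,
and so
\[ p(y,s)\ge p\big(x,\tfrac{3s}{2}\big)\qquad\text{and}\qquad
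\hat p(y,s)\le\hat p\big(x,\tfrac s2\big). \]
Restrict the inner integral in $W$ to this set, and apply Jensen's inequality to the outer one:
\begin{align*}
\ln\frac1\delta\ \ge\ \ln W
&\ \ge\ \int_0^1\Big(d\ln\frac{s}{1+4M}
+\frac n2\,p\big(x,\tfrac{3s}{2}\big)-n\,\hat p\big(x,\tfrac s2\big)\Big)\,\mathrm{d}s\\
&\ \ge\ -d-d\ln(1+4M)+\frac n3H(x)-2n\hat H(x).
\end{align*}
The last step uses $\int_0^1p(x,u)\,\mathrm{d}u=H(x)$ and
$\int_0^1\hat p(x,u)\,\mathrm{d}u=\hat H(x)$.
Multiply by $\frac3n$ and rearrange.
\end{proof}

\section{The Euclidean norm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a_z(x)=\ip{g_z}{x-x^\star}$, with $g_z$ from Lemma~\ref{lem:tangent}.
On $\cB$, the remainder $h_z=f_z-a_z$ is non-negative and $2$-Lipschitz. It vanishes at
$x^\star$, so it is at most $4$. Apply Lemma~\ref{lem:key} with $b=4$, $M=2$ and
$\delta=\frac18$. With probability at least $\frac78$, on all of $\cB$,
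\[ H-6\hat H\le\frac{12}{n}\big(d+d\ln3+\ln8\big)\le\frac{26(d+1)}{n}\le26\eps . \]

The vector $\hat G$ is an average of $n$ independent vectors of mean $G$ and length at most
one, so $\E\|G-\hat G\|_2^2\le\frac1n\le\frac{\eps^2}{32}$.
By Markov's inequality, $\|G-\hat G\|_2\le\frac\eps2$ with probability at least $\frac78$.
In that case, for all $x\in\cB$,
\[ A(x)-\hat A(x)=\ip{G-\hat G}{x-x^\star}\le\eps . \]

With probability at least $\frac34$ both bounds hold, and \eqref{eq:split} gives
$F\le6\hat F+32\eps$ on $\cB$. Then $\hat F(x)\le\eps$ implies $F(x)\le38\eps$.
\end{proof}

\section{General norms}\label{sec:general}

Two changes give Theorem~\ref{thm:general}. We truncate the tangents, and we replace the
variance computation by a Rademacher bound. We may assume~\eqref{eq:range}.

\subsection{The non-negative part}
With $g_z$ from Lemma~\ref{lem:tangent}, follow~\cite{CLY} and put
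\[ a_z(x)=\max\{-2c,\ip{g_z}{x-x^\star}\}. \]
On $\cK$ we have $-2c\le a_z\le f_z\le2c$ and $A(x)\ge\ip{G}{x-x^\star}\ge0$, so
\eqref{eq:split} applies. The remainder $h_z=f_z-a_z$ is $2L$-Lipschitz with values in $[0,4c]$.
By Lemma~\ref{lem:key}, with probability at least $1-\frac\delta2$, on all of $\cK$,
\begin{equation}\label{eq:H}
H-6\hat H\le\frac{12c}{n}\Big(d\ln\Big(3+\frac{6L}{c}\Big)+\ln\frac2\delta\Big)\le12\eps .
\end{equation}
The last inequality uses the bound on $n$ and $\frac{8c^2}{\eps^2}\ge\frac c\eps$.

\subsection{The linear part}
We use the standard Rademacher bound for Lipschitz functions of linear predictors.
It is \cite[Theorem 3.3]{MRT} combined with the contraction lemma \cite[Lemma 26.9]{SSBD}.

\begin{lemma*}[Rademacher bound]
Let $a_z(x)=\phi_z(\ip{g_z}{x})$, where each $\phi_z:\R\to\R$ is $1$-Lipschitz and
$\|g_z\|_\star\le L$. Suppose that the values $a_z(x)$, for $z\in Z$ and $x\in\cK$, lie in an
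interval of length $b$. For $0<\eta<1$, with probability at least $1-\eta$,
\[ \sup_{\cK}\,(A-\hat A)\le2L\cdot\rad(\cK,n)+b\sqrt{\frac{\ln(1/\eta)}{2n}} . \]
\end{lemma*}

Take $\phi_z(u)=\max\{-2c,u-\ip{g_z}{x^\star}\}$, $b=4c$ and $\eta=\frac\delta2$.
The bound on $n$ makes each term on the right at most $\eps$.
So with probability at least $1-\frac\delta2$, on all of $\cK$,
\begin{equation}\label{eq:A}
A-\hat A\le2\eps .
\end{equation}

\subsection{Putting it together}
With probability at least $1-\delta$, both \eqref{eq:H} and \eqref{eq:A} hold, and
\eqref{eq:split} gives $F\le6\hat F+24\eps$ on $\cK$.
Then $\hat F(x)\le\eps$ implies $F(x)\le30\eps$, which proves
Theorem~\ref{thm:general}. \qed

\end{document}
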